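# Short Proofs of the Approximation and Generalization Theorems for Parametrized Quantum Circuits in Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manzano, Dechant, Tura and Dunjko showed that parametrized quantum circuits (PQCs) are universal approximators in the $L^p$, uniform and $H^k$ distances. Their proof imports results on multivariate Fejér summation, a convergence theorem for Fourier series in Sobolev norms, and two extension theorems. We give a proof that uses none of these. One averaging operator and one estimate treat all three distances, and the argument covers every domain on which the $H^k$ statement is true. We also reprove the accompanying generalization bounds. There, the variance of a sample mean replaces Rademacher complexity, and Taylor's formula replaces the Rellich–Kondrachov theorem.

## 1 Introduction

Many quantum machine learning models encode an input in a parametrized quantum circuit (PQC) and return the expectation value of an observable. Two basic questions are which functions such a model can approximate, and what a small training error says about its error elsewhere. Both answers depend on the distance in which error is measured. When solving differential equations, for instance, one must control derivatives as well as values.

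Schuld, Sweke and Meyer [1] proved universality in $L^2$ by expressing PQCs as trigonometric polynomials. The main result of Manzano, Dechant, Tura and Dunjko [2, Theorems 2–4] extends this to $L^p$, $C^0$ and the Sobolev spaces $H^k$. They also derive generalization bounds for a loss that includes derivatives [2, Theorems 5–7]. For other circuit models, uniform approximation has been obtained from the Stone–Weierstrass theorem [3] and, with rates, from Jackson's inequality [4]. These two routes also import a classical approximation theorem, and they do not address the $H^k$ distance.

In this paper we give short, self-contained proofs of both results of [2].

The original proof of the approximation theorem invokes the convergence of $\ell^1$-Fejér means in $L^p$ and in $C^0$ [5], the convergence of Fourier series in $H^k$ [6], the Tietze theorem and a Sobolev extension theorem. We replace the three convergence results by one observation: high powers of a nonnegative function concentrate at its maximum. The extension theorems are unnecessary because the target need not be extended exactly. It is enough to extend a nearby function, and we write one down.

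The original proof of the generalization bounds adapts the Rademacher complexity argument of [7] to a loss with derivatives, and then applies the Rellich–Kondrachov theorem. We use instead that the loss is a quadratic form in finitely many coefficients, so that only finitely many sample means have to converge. We prove the required Sobolev inequality directly.

The techniques are classical, and our contribution is the shorter route through them.

- The realization of trigonometric polynomials by circuits is due to [1].
- The kernel is de la Vallée Poussin's [8], and its estimate is the usual one for summability kernels [9, Chapter I].
- The inward shift of a Sobolev function comes from the proof of [10, Theorem 3.22].
- Comparing true and empirical Gram matrices is standard in least squares [11]. Empirical Sobolev norms are studied in [12].
- Averaged Taylor formulas go back to Sobolev (see [13]), and an embedding proof without potential estimates appears in [14].

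We prove everything we need from these sources. We take for granted only calculus, smooth partitions of unity, continuity of translation in $L^p$, and the inequalities of Hölder, Minkowski and Markov.

Sections 2 and 3 state the theorems, numbered as in [2]. Section 4 gives an explicit observable and two counterexamples, which show that Theorems 4 and 7 of [2] each need a hypothesis left implicit there. Section 5 concludes. The proofs are in Appendices A and B.

## 2 Universal approximation by PQCs

We first recall the setting of [1, 2]. Write $Q=[0,2\pi]^N$. Target functions are real-valued.

**Definition 1.** Let $\{H_m\}_{m\in\mathbb N}$ be Hamiltonians, with $H_m$ acting on $m$ subsystems of dimension $d$. The family is *universal* if for every $K$ there is an $m$ such that each integer in $[-K,K]$ is a difference of two eigenvalues of $H_m$. A *model* is a function

$$
f(x)=\langle\Gamma|S_m^\dagger(x)\,M\,S_m(x)|\Gamma\rangle,\qquad S_m(x)=e^{-ix_1H_m}\otimes\cdots\otimes e^{-ix_NH_m},
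$$

for some $m$, some state $|\Gamma\rangle$ and some observable $M$.

Throughout this section an arbitrary universal family is fixed. The starting point of [2] is the following result.

**Theorem 1 (Convergence in $L^2$ [1]).** *For every $f^*\in L^2(Q)$ and $\epsilon>0$ there is a model $f$ with $\|f-f^*\|_{L^2}<\epsilon$.*

We do not use Theorem 1. It is the case $p=2$ of the next statement.

**Theorem 2 (Convergence in $L^p$).** *Let $1\le p<\infty$. For every $f^*\in L^p(Q)$ and $\epsilon>0$ there is a model $f$ with $\|f-f^*\|_{L^p}<\epsilon$.*

For stronger distances the domain must stay away from the boundary of the cube. A set $U$ is *compactly contained* in $Q$ if $\overline U\subset(0,2\pi)^N$.

**Theorem 3 (Convergence in $C^0$).** *Let $U$ be compactly contained in $Q$, and let $f^*$ be uniformly continuous on $U$. For every $\epsilon>0$ there is a model $f$ with $\sup_U|f-f^*|<\epsilon$.*

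In Theorem 3 of [2] the set $U$ is compact, as its footnote states, so every continuous target is covered. For other $U$ uniform continuity is necessary, because models are uniformly continuous.

**Definition 2.** For open $U$, the space $H^k(U)$ consists of the functions whose weak derivatives $D^\alpha f$, $|\alpha|\le k$, lie in $L^2(U)$. Its norm is given by $\|f\|_{H^k(U)}^2=\sum_{|\alpha|\le k}\|D^\alpha f\|_{L^2(U)}^2$. The set $U$ satisfies the *segment condition* if every point of $\overline U$ lies in an open ball $W$ for which there is a vector $v$ with

$$
(\overline U\cap W)+tv\subset U\qquad\text{for all }0<t<1. \tag{1}
$$

Open boxes, bounded convex domains and Lipschitz domains all satisfy this condition.

**Theorem 4 (Convergence in $H^k$).** *Let $U$ be open and compactly contained in $Q$, and let $f^*\in H^k(U)$. Assume one of the following:*

*(a) $f^*$ is a limit in $H^k(U)$ of restrictions of functions in $H^k(\mathbb R^N)$;*

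*(b) $U$ satisfies the segment condition.*

*Then for every $\epsilon>0$ there is a model $f$ with $\|f-f^*\|_{H^k(U)}<\epsilon$. Conversely, this conclusion implies (a).*

The statement in [2] names no condition on the boundary of $U$, and without one it is false (Section 4). Its proof starts by extending $f^*$ to $H^k(\mathbb R^N)$, which is a special case of (a). By the converse, Theorem 4 covers every domain and every target for which the conclusion holds.

Theorems 2, 3 and 4 are proved in Appendix A.

## 3 Generalization bounds across distances

Let $x^1,\dots,x^I$ be independent samples from a probability measure $P$ on $Q$. As in [2], $P$ has a bounded density. We write $\mu$ for the uniform probability measure on $Q$ and choose constants with

$$
0\le\rho_-\le \frac{dP}{d\mu}\le\rho_+<\infty .
$$

Collect the derivatives of a function in the vector $Ju=(D^\alpha u)_{|\alpha|\le k}$. The Sobolev loss at $x$ is $|J(f^*-f)(x)|^2$. The true and empirical distances are defined by

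$$
D_{H^k}(f^*,f)^2=\int|J(f^*-f)|^2\,dP,\qquad D_{h^k}(f^*,f)^2=\frac1I\sum_{i=1}^I|J(f^*-f)(x^i)|^2 .
$$

Counting the term $\alpha=0$ twice in $D_{h^k}$, as one may read [2, Eq. (29)], only enlarges the right-hand sides below. We also put $D_{L^p}(f^*,f)=\|f^*-f\|_{L^p(P)}$ and $D_{C^0}(f^*,f)=\sup_Q|f^*-f|$.

**Definition 3 ([7]).** Let $\Omega\subset\mathbb R^N$ be a finite frequency set, written as the disjoint union of $\{0\}$, $\Omega_+$ and $-\Omega_+$. Consider the functions

$$
f(x)=\frac{a_0}{2}+\sum_{\omega\in\Omega_+}\big(a_\omega\cos(\omega\cdot x)+b_\omega\sin(\omega\cdot x)\big),\qquad x\in Q.
$$

The family $\mathcal F_\Omega^B$ consists of those with $\sup_Q|f|\le B$. The family $\mathcal H_\Omega^{\tilde B}$ consists of those whose coefficient vector has Euclidean norm at most $\tilde B$.

The next three theorems share the following assumptions, taken from [2]. The target $f^*$ lies in $H^k(Q)$, the constants $B,\tilde B>0$ satisfy $\mathcal F_\Omega^B\subseteq\mathcal H_\Omega^{\tilde B}$, and

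$$
|J(f_1-f_2)(x)|^2\le c\qquad\text{for all }x\in Q\text{ and }f_1,f_2\in\mathcal F_\Omega^B\cup\{f^*\}. \tag{2}
$$

For $\delta\in(0,1)$ define the remainder $r>0$ by

$$
r^2=\Big(1+\frac{\tilde B^2}{B^2}\Big)\frac{c\,(|\Omega|+1)}{\sqrt{\delta I}}. \tag{3}
$$

It tends to $0$ as $I\to\infty$.

**Theorem 5 (Generalization bound for $H^k$).** *With probability at least $1-\delta$, all $f\in\mathcal F_\Omega^B$ satisfy*

$$
D_{H^k}(f^*,f)\le D_{h^k}(f^*,f)+r .
$$

**Theorem 6 (Generalization bound for $L^p$).** *Let $1\le p<\infty$ and $k>N(\frac12-\frac1p)$. There is a constant $C$, independent of $I$ and $\delta$, such that with probability at least $1-\delta$ all $f\in\mathcal F_\Omega^B$ satisfy*

$$
\tfrac1C\,D_{L^p}(f^*,f)\le D_{h^k}(f^*,f)+r .
$$

*If $\rho_->0$, then $C$ depends only on $N,k,p,\rho_-,\rho_+$.*

The condition on $k$ and $p$ includes both cases listed in [2].

**Theorem 7 (Generalization bound for $C^0$).** *Let $k>N/2$ and $\rho_->0$, and identify $f^*$ with its continuous representative. There is a constant $C=C(N,k,\rho_-)$ such that with probability at least $1-\delta$ all $f\in\mathcal F_\Omega^B$ satisfy*

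$$
\tfrac1C\,D_{C^0}(f^*,f)\le D_{h^k}(f^*,f)+r .
$$

A lower bound on the density is used implicitly in [2], where the Sobolev norms for $P$ and for Lebesgue measure are interchanged. It cannot simply be omitted (Section 4).

Theorems 5, 6 and 7 are proved in Appendix B. The statements in [2] ask only for a remainder that tends to zero, so (3) suffices. The argument there gives a better dependence on $|\Omega|$ and $\delta$ than (3). To recover it, we show in the optional Appendix B.4 that all three theorems also hold with

$$
r^2=c\,\sqrt{\frac{6(|\Omega|+1)+2\ln(2/\delta)}{I}} . \tag{4}
$$

## 4 Examples

**An explicit observable.** Take the Pauli encoding $H_n=\frac12\sum_{l=1}^nZ^{(l)}$, and put $|\psi(x)\rangle=S_n(x)|+\rangle^{\otimes nN}$. Since $\langle+|e^{-isZ/2}|+\rangle=\cos(s/2)$, we have

$$
|\langle\psi(y)|\psi(x)\rangle|^2=w(x-y)^n,\qquad w(y)=\prod_{j=1}^N\frac{1+\cos y_j}{2}. \tag{5}
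$$

The approximant $T_ng$ of Appendix A is therefore the expectation value in $|\psi(x)\rangle$ of

$$
M=\Big(\int_Qw^n\Big)^{-1}\int_Qg(y)\,|\psi(y)\rangle\langle\psi(y)|\,dy .
$$

This is a coherent-state operator of the kind studied by Berezin [15]. The same product state and the same formula serve all three distances.

**Theorem 4 needs a condition on the domain.** Let $U=(1,2)\cup(2,3)$, and let $f^*$ equal $0$ on the first interval and $1$ on the second. Then $f^*\in H^k(U)$ for all $k$. On an interval, convergence in $H^1$ implies uniform convergence. Continuous functions $f_n\to f^*$ in $H^1(U)$ would thus satisfy both $f_n(2)\to0$ and $f_n(2)\to1$, which is impossible.

**Theorem 7 needs a condition on the density.** Let $N=k=1$ and let $P$ be uniform on $[0,\pi]$. Let $f^*\neq0$ be smooth and supported in $(\pi,2\pi)$, and take $f=0$. Then $D_{h^1}(f^*,f)=0$ for every sample size, while $D_{C^0}(f^*,f)>0$. No constant $C$ and no vanishing remainder can give the bound.

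## 5 Conclusions

Universality of PQCs in $L^p$, $C^0$ and $H^k$ follows from one estimate, because translation is continuous in all three norms. The generalization bounds follow from the convergence of one finite Gram matrix and an elementary Sobolev inequality. As in [1, 2], the approximation results allow arbitrary states and observables. They make no claim about the number of elementary gates needed to implement them.

## A Proof of Theorems 2, 3 and 4

### A.1 Trigonometric polynomials are models

**Lemma 1.** *Every real-valued function $q(x)=\sum_{\omega\in\{-K,\dots,K\}^N}\gamma_\omega e^{i\omega\cdot x}$ is a model.*

*Proof.* Choose $m$ for $K$ as in Definition 1. Tensor products of eigenvectors of $H_m$ give an orthonormal basis $|1\rangle,\dots,|R\rangle$ with $S_m(x)|a\rangle=e^{-i\lambda_a\cdot x}|a\rangle$, where $\lambda_a\in\mathbb R^N$. Applying universality in each coordinate, write each $\omega$ as $\lambda_{a(\omega)}-\lambda_{b(\omega)}$. Put

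$$
|\Gamma\rangle=R^{-1/2}\sum_a|a\rangle,\qquad A=R\sum_\omega\gamma_\omega\,|a(\omega)\rangle\langle b(\omega)| .
$$

Then $\langle\Gamma|S_m^\dagger(x)AS_m(x)|\Gamma\rangle=q(x)$. Since $q$ is real, the observable $M=(A+A^\dagger)/2$ has the same expectation value. ∎

### A.2 One estimate for three norms

Let $\mathbb T^N=\mathbb R^N/2\pi\mathbb Z^N$. On this torus the function $w(y)=\prod_j\frac12(1+\cos y_j)$ takes values in $[0,1]$, and it equals $1$ only at $y=0$. Define

$$
\kappa_n=\frac{w^n}{\int_{\mathbb T^N}w^n},\qquad T_ng(x)=\int_{\mathbb T^N}\kappa_n(x-y)g(y)\,dy=\int_{\mathbb T^N}\kappa_n(y)g(x-y)\,dy .
$$

**Lemma 2.** *Let $X$ be $L^p(\mathbb T^N)$ with $1\le p<\infty$, or $C^0(\mathbb T^N)$, or $H^k(\mathbb T^N)$. For every $g\in X$, the functions $T_ng$ are models and converge to $g$ in $X$.*

*Proof.* Expanding $\kappa_n(x-y)$ in the first integral shows that $T_ng$ has the form in Lemma 1 with $K=n$. Hence it is a model.

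Put $E(y)=\|g(\cdot-y)-g\|_X$, so that $E\le2\|g\|_X$. We have $E(y)\to0$ as $y\to0$. In $C^0$ this is uniform continuity, in $L^p$ it is continuity of translation, and in $H^k$ it is the $L^2$ case applied to each derivative.

Given $\epsilon>0$, we can therefore choose $a\in(0,1)$ such that $E\le\epsilon$ wherever $w>a^2$. Let $V>0$ be the volume of $\{w>a\}$. Then $\int w^n\ge a^nV$, so $\kappa_n\le a^n/V$ wherever $w\le a^2$. Since $\kappa_n$ is a probability density, Minkowski's integral inequality gives

$$
\|T_ng-g\|_X\le\int_{\mathbb T^N}\kappa_n(y)E(y)\,dy\le\epsilon+2\|g\|_X\,\frac{(2\pi)^N}{V}\,a^n .
$$

The last term tends to zero. ∎

### A.3 Proof of the theorems

A function with compact support in $(0,2\pi)^N$ is also a function on $\mathbb T^N$, with the same regularity. For finitely many open balls $W_j$ covering $\overline U$, a *partition of unity* means nonnegative functions $\chi_j\in C_c^\infty(W_j)$ with $\sum_j\chi_j=1$ on $\overline U$.

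*Proof of Theorem 2.* Since $L^p(Q)=L^p(\mathbb T^N)$, apply Lemma 2 to $g=f^*$. ∎

*Proof of Theorem 3.* Cover $\overline U$ by finitely many balls $W_j\subset(0,2\pi)^N$ with centres $z_j\in U$, so small that $|f^*-f^*(z_j)|\le\epsilon/2$ on $U\cap W_j$. Take a partition of unity and put $g=\sum_jf^*(z_j)\chi_j$. Then $g\in C^0(\mathbb T^N)$ and $|g-f^*|\le\epsilon/2$ on $U$. Apply Lemma 2 to $g$. ∎

*Proof of Theorem 4.* Fix $\chi\in C_c^\infty((0,2\pi)^N)$ with $\chi=1$ on $U$. If $F\in H^k(\mathbb R^N)$, then Lemma 2 applied to $g=\chi F$ gives models converging to $F$ in $H^k(U)$. Hence (a) implies the conclusion. Conversely, every model $f$ is smooth and agrees on $U$ with $\chi f\in H^k(\mathbb R^N)$. Hence the conclusion implies (a).

It remains to show that (b) implies (a). Cover $\overline U$ by finitely many balls $W_j$ with vectors $v_j$ as in (1), and take a partition of unity. For $0<t<1$ define

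$$
f_t(x)=\sum_j\chi_j(x)\,f^*(x+tv_j),\qquad x\in U, \tag{6}
$$

where the $j$-th term is zero outside $W_j$.

Formula (6) depends only on the values of $f^*$ on the compact set $\bigcup_j\big((\overline U\cap\operatorname{supp}\chi_j)+tv_j\big)$, which lies in $U$ by (1). Choose $\eta\in C_c^\infty(U)$ equal to $1$ on this set. The product $\eta f^*$, extended by zero, belongs to $H^k(\mathbb R^N)$. Substituting it for $f^*$ in (6) shows that $f_t$ is the restriction of a function in $H^k(\mathbb R^N)$.

Finally, $f_t-f^*=\sum_j\chi_j\,\big(f^*(\cdot+tv_j)-f^*\big)$ on $U$. Let $u_\alpha\in L^2(\mathbb R^N)$ be $D^\alpha f^*$ extended by zero. The product rule on each $U\cap W_j$ gives

$$
\|f_t-f^*\|_{H^k(U)}\le C\sum_j\sum_{|\alpha|\le k}\|u_\alpha(\cdot+tv_j)-u_\alpha\|_{L^2(\mathbb R^N)},
$$

where $C$ depends only on $k$ and the $\chi_j$. The right-hand side tends to zero as $t\to0$, which proves (a). ∎

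## B Proof of Theorems 5, 6 and 7

### B.1 Proof of Theorem 5

Let $\phi_0=f^*$. Let $\phi_1,\dots,\phi_{|\Omega|}$ be the constant $B$ and the functions $B\cos(\omega\cdot x)$ and $B\sin(\omega\cdot x)$ for $\omega\in\Omega_+$. These $|\Omega|$ functions lie in $\mathcal F_\Omega^B$, as does $0$. Thus (2) gives $|J\phi_j|^2\le c$ for all $j\ge0$. Consider the difference between the true and empirical Gram matrices,

$$
\Delta_{jl}=\int J\phi_j\cdot J\phi_l\,dP-\frac1I\sum_{i=1}^IJ\phi_j(x^i)\cdot J\phi_l(x^i).
$$

Each entry is the error of a sample mean of independent variables bounded in modulus by $c$. Hence $\mathbb E\,\Delta_{jl}^2\le c^2/I$. By Markov's inequality, with probability at least $1-\delta$,

$$
\sum_{j,l}\Delta_{jl}^2\le\frac{(|\Omega|+1)^2c^2}{\delta I}.
$$

This event does not depend on $f$. Since $\mathcal F_\Omega^B\subseteq\mathcal H_\Omega^{\tilde B}$, every $f\in\mathcal F_\Omega^B$ satisfies $f^*-f=\sum_j\theta_j\phi_j$ with $|\theta|^2\le1+\tilde B^2/B^2$. On the event above, the Cauchy–Schwarz inequality yields

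$$
D_{H^k}(f^*,f)^2-D_{h^k}(f^*,f)^2=\sum_{j,l}\theta_j\theta_l\Delta_{jl}\le|\theta|^2\Big(\sum_{j,l}\Delta_{jl}^2\Big)^{1/2}\le r^2 .
$$

Therefore $D_{H^k}\le(D_{h^k}^2+r^2)^{1/2}\le D_{h^k}+r$. ∎

### B.2 A Sobolev inequality from Taylor's formula

Write $\|\cdot\|_p$ for the norm of $L^p(Q,\mu)$.

**Lemma 3.** *Let $1\le p\le\infty$ and $k>s:=N(\frac12-\frac1p)$. There is a constant $C_0=C_0(N,k,p)$ with $\|u\|_p\le C_0\|Ju\|_2$ for all $u\in H^k(Q)$. If $p=\infty$, then $u$ has a continuous representative.*

*Proof.* For $p\le2$ we have $\|u\|_p\le\|u\|_2\le\|Ju\|_2$. So let $p>2$, which forces $k\ge1$. Assume first that $u$ is smooth on $Q$, and put $G=|Ju|$.

For $x,y\in Q$ let $z_t=(1-t)x+ty$. For $j\le k$, the $j$-th derivative of $t\mapsto u(z_t)$ has modulus at most $(2\pi N)^jG(z_t)$. Taylor's formula about $t=1$, evaluated at $t=0$, gives

$$
|u(x)|\le C_1\Big(G(y)+\int_0^1t^{k-1}G(z_t)\,dt\Big),\qquad C_1=k(2\pi N)^k. \tag{7}
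$$

Put $A_t(x)=\int G(z_t)\,d\mu(y)$. Cauchy–Schwarz and the substitution $y\mapsto z_t\in Q$ give

$$
A_t(x)^2\le\int G(z_t)^2\,d\mu(y)\le t^{-N}\|G\|_2^2 .
$$

Next, integrate the first of these inequalities over $x$, and substitute $z_t$ for whichever of $x,y$ has coefficient at least $\frac12$. This gives $\|A_t\|_2^2\le2^N\|G\|_2^2$. Combining the two bounds,

$$
\|A_t\|_p\le\|A_t\|_2^{2/p}\,\|A_t\|_\infty^{1-2/p}\le2^{N/p}\,t^{-s}\,\|G\|_2 .
$$

Now average (7) over $y$ and take the $L^p$ norm in $x$. Minkowski's inequality gives

$$
\|u\|_p\le C_1\Big(1+2^{N/p}\int_0^1t^{k-s-1}\,dt\Big)\|G\|_2=C_1\Big(1+\frac{2^{N/p}}{k-s}\Big)\|Ju\|_2 .
$$

For general $u$, apply Theorem 4(b) to a shrunken copy of the open cube and scale back. This gives smooth functions converging to $u$ in $H^k(Q)$. By the inequality just proved they are Cauchy in $L^p$, and uniformly Cauchy if $p=\infty$. Both claims follow in the limit. ∎

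### B.3 Proof of Theorems 6 and 7

Put $u=f^*-f$. If $\rho_->0$, then $\|Ju\|_2\le\rho_-^{-1/2}D_{H^k}(f^*,f)$. Lemma 3, with exponents $p$ and $\infty$ respectively, gives

$$
D_{L^p}(f^*,f)\le C_0\,\rho_+^{1/p}\rho_-^{-1/2}\,D_{H^k}(f^*,f),\qquad D_{C^0}(f^*,f)\le C_0\,\rho_-^{-1/2}\,D_{H^k}(f^*,f).
$$

Theorem 6 also allows $\rho_-=0$. In that case, note that $u$ lies in the span of the $\phi_j$, a finite-dimensional subspace of $L^\infty(P)$. The norms of $L^p(P)$ and $L^2(P)$ are equivalent on it, so $D_{L^p}\le C\,D_{H^k}$ with $C=C(f^*,\Omega,P,p)$.

In each case Theorem 5 completes the proof. ∎

### B.4 The sharper remainder

This subsection is needed only for (4). It uses the standard net argument for quadratic forms [16, Chapter 4] and Hoeffding's inequality [16, Chapter 2]. The latter says that the mean of $I$ independent variables in $[0,1]$ deviates from its expectation by more than $\tau$ with probability at most $2e^{-2I\tau^2}$.

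Give the span of the $J\phi_j$ the norm $\sup_Q|v|$. Its dimension is at most $n=|\Omega|+1$. Let $\mathcal B$ be its closed unit ball, and put

$$
q(v)=\int|v|^2\,dP-\frac1I\sum_{i=1}^I|v(x^i)|^2,\qquad \Lambda=\sup_{\mathcal B}|q|\le1 .
$$

Let $\mathcal N$ be a maximal $\frac18$-separated subset of $\mathcal B$. The open balls of radius $\frac1{16}$ around its points are disjoint and lie in $\frac{17}{16}\mathcal B$. Comparing volumes gives $|\mathcal N|\le17^n\le e^{3n}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

$$
\max_{\mathcal N}|q|\le\tau:=\sqrt{\frac{3n+\ln(2/\delta)}{2I}} .
$$

By maximality, every $v\in\mathcal B$ equals $v'+e/8$ with $v'\in\mathcal N$ and $e\in\mathcal B$. Put $z=(v+v')/2\in\mathcal B$. Since $q$ is a quadratic form,

$$
q(v)-q(v')=\frac14\Big[q\Big(\frac{z+e}{2}\Big)-q\Big(\frac{z-e}{2}\Big)\Big].
$$

Hence $\Lambda\le\tau+\Lambda/2$, that is, $\Lambda\le2\tau$. By (2), $c^{-1/2}J(f^*-f)\in\mathcal B$ for every $f\in\mathcal F_\Omega^B$. Thus $D_{H^k}^2-D_{h^k}^2\le2c\tau$, which gives Theorem 5 with the remainder (4). Theorems 6 and 7 follow as in Appendix B.3. ∎
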